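\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{claim}{\textsc{Claim}}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\tge}{\trianglerighteq}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dom}{dom}

\title[Expected multi-utility over ordered outcome sets]{Expected multi-utility representations over ordered outcome sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\succsim$ be a sequentially continuous preorder, satisfying the independence axiom, on the simple lotteries over a set $Z$. If $Z$ is uncountable, $\succsim$ need not have an expected multi-utility representation. We ask which rankings of the sure outcomes guarantee one. We prove that a representation exists, whatever the cardinality of $Z$, if $Z$ is a countable union of sets whose countable subsets are each bounded above and below by finitely many outcomes. In particular, it exists whenever the sure outcomes are completely ranked. Then, we show that this condition is also necessary for the guarantee when the ranking has closed contour sets in a Polish space, or is the order of the positive cone of a Banach lattice. Thus the guarantee fails for the Pareto order on infinite consumption streams. Lastly, the condition is necessary for \emph{every} ranking under the P-ideal dichotomy, but not if there is a coherent Suslin tree. Its necessity is therefore independent of ZFC, already for $\aleph_1$ outcomes.
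\end{abstract}

\maketitle

\section{Introduction}\label{sec:int}

Let $\succsim$ be a preference relation on the set $\Delta$ of simple lotteries over a set $Z$ of outcomes. By the theorem of von Neumann and Morgenstern, if $\succsim$ is a complete preorder which satisfies independence and is continuous in the probabilities, then it ranks lotteries by the expectation of a utility function $u: Z\to \R$. No assumption on $Z$ is needed. If completeness is dropped, as proposed by Aumann \cite{Aumann}, one looks instead for a set $U$ of utility functions such that
\begin{equation}\label{eq:emu}
p\succsim q
\quad\Longleftrightarrow\quad
\forall u\in U,\ \ \E_p[u]\ge \E_q[u],
\end{equation}
for all $p,q\in \Delta$.

Dubra, Maccheroni, and Ok \cite{DMO} obtained such a representation for Borel lotteries on a compact metric space, assuming that $\succsim$ is closed under weak convergence, and they asked whether weaker continuity would do. Here the size of $Z$ turns out to matter. Leonetti \cite{Leo} proved that the remaining axioms imply \eqref{eq:emu} on simple lotteries exactly when $Z$ is countable. McCarthy, Mikkola, and Thomas \cite{MMT} proved the corresponding dichotomy for mixture spaces, building on work of Klee \cite{Klee}.

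These dichotomies treat $Z$ as a bare set. In applications, outcomes come with a ranking which preferences are required to respect. This leads to the following question: \emph{which rankings of the sure outcomes make the expected multi-utility theorem true?} Monotone preferences are treated in \cite[Corollary 5.1]{Leo} for countable $Z$. The best earlier result that we know for uncountable $Z$ is the countable domination theorem \cite[Theorem 2.4]{MMT}, which extends a theorem of Baucells and Shapley \cite{BS}. It applies if every outcome lies between two members of a fixed countable set, as in $\R^n$. Its authors remark that they see no satisfactory way of weakening their hypothesis \cite[Section 2.1]{MMT}.

Call a set of outcomes $\omega$-bounded if each of its countable subsets is bounded, above and below, by finitely many outcomes. \emph{We prove that the theorem holds whenever $Z$ is a countable union of $\omega$-bounded sets and, under the P-ideal dichotomy, in no other case.} The first half needs no additional set-theoretic axiom. Neither does the second half for rankings with closed contour sets on Polish spaces, or for positive cones of Banach lattices. For arbitrary rankings, some additional axiom is unavoidable. See Theorems \ref{thm:positive}, \ref{thm:converse}, and \ref{thm:suslin} below. When no two distinct outcomes are comparable, our condition says that $Z$ is countable, and our proofs give back both halves of the dichotomy in \cite{Leo}.

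\subsection{Motivations}
First, a decision maker may know how she ranks the outcomes and be undecided only about risk. The same is true of a group whose members agree about outcomes and differ in risk attitude. Every complete ranking satisfies our condition. Hence, for this kind of incompleteness, the expected multi-utility theorem is as general as that of von Neumann and Morgenstern: it needs no topology, cardinality bound, or separability assumption on $Z$.

Second, models with an infinite horizon or infinitely many states use infinite dimensional commodity spaces, where monotonicity might be expected to exclude the counterexamples. It does not. The theorem fails for consumption streams under the Pareto order, and for the positive cones of $\ell_p$ and $L_p[0,1]$ with $1\le p<\infty$. On the other hand, it holds for consumption streams under the overtaking order.

Third, expected multi-utility is a tool for studying complete preferences which violate independence. In the cautious expected utility model \cite{CDO}, it is applied to a subrelation which does rank all sure outcomes. We obtain this step for arbitrary outcome sets in Corollary \ref{cor:cautious}.

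\section{Preliminaries and Main results}\label{sec:main}

We follow the notation of \cite{Leo}. Given a nonempty set $Z$, let $\R_0^Z$ be the vector space of finitely supported real functions on $Z$. Let $\Delta\subseteq \R_0^Z$ be the set of lotteries, and $e_z$ the lottery concentrated at $z$. For $Y\subseteq Z$, we regard $\R_0^Y$ as a subspace of $\R_0^Z$. If $x\in\R_0^Y$ and $u:Y\to\R$, we write
$$
\langle x,u\rangle=\E_x[u]:=\sum\nolimits_{z\in Y}x(z)u(z).
$$
The topology $\sigma(\R_0^Z,\R^Z)$ is denoted by $w$. For $U\subseteq\R^Z$, let $\langle\,U\,\rangle$ be the smallest pointwise closed convex cone which contains $U$ and the constants. Finite sets count as countable, and $\N:=\{0,1,\ldots\}$.

\begin{defi}\label{def:admissible}
A binary relation $\succsim$ on $\Delta$ is \emph{admissible} if it is a preorder with the following two properties.
\begin{enumerate}[label={\rm (\arabic*)}]
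\item \emph{Independence}: for all $p,q,r\in\Delta$ and $\alpha\in(0,1)$, we have $p\succsim q$ if and only if $\alpha p+(1-\alpha)r\succsim \alpha q+(1-\alpha)r$.
\item \emph{$w$-sequential continuity}: if $p_n\to p$ and $q_n\to q$ in $(\Delta,w)$, and $p_n\succsim q_n$ for all $n$, then $p\succsim q$.
\end{enumerate}
It is \emph{representable} if \eqref{eq:emu} holds for some nonempty $U\subseteq \R^Z$.
\end{defi}

The \emph{ranking of outcomes} induced by $\succsim$ is the relation $\{(y,z): e_y\succsim e_z\}$ on $Z$. Given a preorder $\tge$ on $Z$, we say that $\succsim$ is \emph{$\tge$-monotone} if $y\tge z$ implies $e_y\succsim e_z$. A function $u$ is \emph{increasing} if $y\tge z$ implies $u(y)\ge u(z)$. For $E\subseteq Z$, put
$$
\dn E:=\{z: y\tge z \text{ for some } y\in E\},\qquad
\up E:=\{z: z\tge y \text{ for some } y\in E\},
$$
and write $\dn y$ and $\up y$ when $E=\{y\}$.

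\begin{defi}\label{def:B}
Let $(Z,\tge)$ be a preordered set. A set $A\subseteq Z$ is \emph{bounded above} if $A\subseteq \dn E$ for some finite $E\subseteq Z$. It is \emph{$\omega$-bounded above} if each of its countable subsets is bounded above. The notions ``below'' are symmetric, and $A$ is \emph{$\omega$-bounded} if it is $\omega$-bounded both above and below.

We say that $(Z,\tge)$ has the \emph{\textup{(B)}-property} if $Z$ is a countable union of $\omega$-bounded sets.
\end{defi}

The (B)-property can be checked separately above and below, by intersecting the members of two countable covers. Our positive result follows.

\begin{thm}\label{thm:positive}
Let $(Z,\tge)$ be a nonempty preordered set with the \textup{(B)}-property. A binary relation $\succsim$ on $\Delta$ is admissible and $\tge$-monotone if and only if \eqref{eq:emu} holds for a nonempty set $U$ of increasing utility functions. Any two such sets $U,V$ satisfy $\langle\,U\,\rangle=\langle\,V\,\rangle$.
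\end{thm}

Taking for $\tge$ the ranking induced by $\succsim$ itself, we obtain a statement about preferences alone.

\begin{cor}\label{cor:complete}
Let $Z$ be any nonempty set, and let $\succsim$ be admissible. If its ranking of outcomes is complete, then $\succsim$ is representable. The same holds if $Z$ is a countable union of sets, none of which contains infinitely many pairwise incomparable outcomes.
\end{cor}

To state the converse, we recall a principle from set theory. Let $\mathscr I$ be an ideal of countable subsets of $Z$ which contains the finite sets. It is a \emph{P-ideal} if, for every sequence $(A_m)$ in $\mathscr I$, there is $A\in\mathscr I$ such that each $A_m\setminus A$ is finite. The \emph{P-ideal dichotomy holds on $Z$} if, for every such P-ideal, one of the following is true:
\begin{itemize}
\item there is an uncountable $Y\subseteq Z$ all of whose countable subsets belong to $\mathscr I$;
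\item $Z$ is a countable union of sets, each having finite intersection with every member of $\mathscr I$.
\end{itemize}
The Proper Forcing Axiom implies that the dichotomy holds on every set \cite{Tod00}. For sets of cardinality $\aleph_1$, it is consistent relative to ZFC alone \cite{AT}.

\begin{thm}\label{thm:converse}
Let $(Z,\tge)$ be a nonempty preordered set, and assume one of the following\textup{:}
\begin{enumerate}[label={\rm (\roman*)}]
\item\label{case:polish} $Z$ is a topological space which is a continuous image of a Polish space, and all the sets $\dn z$ and $\up z$ are closed\textup{;}
\item\label{case:banach} $Z$ is the positive cone of a Banach lattice, with the lattice order\textup{;}
\item\label{case:pid} the P-ideal dichotomy holds on $Z$.
\end{enumerate}
Then the following are equivalent\textup{:}
\begin{enumerate}[label={\rm (\alph*)}]
\item\label{it:a} $(Z,\tge)$ has the \textup{(B)}-property\textup{;}
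\item\label{it:b} every admissible $\tge$-monotone relation is representable\textup{;}
\item\label{it:c} every admissible relation whose ranking of outcomes is exactly $\tge$ is representable.
\end{enumerate}
In case \ref{case:polish}, they hold if and only if $Z=\dn D=\up D$ for some countable $D\subseteq Z$. In case \ref{case:banach}, they hold if and only if every norm-bounded sequence in $Z$ has an upper bound.
\end{thm}

Because of \ref{it:c}, in these cases Theorem \ref{thm:positive} is the best possible result whose hypothesis involves only the ranking of outcomes.

\begin{example}\label{ex:spaces}
Let $Z$ be $[0,\infty)^{\N}$ with the Pareto order and the product topology, or the positive cone of $c_0$, $\ell_p$, or $L_p[0,1]$, with $1\le p<\infty$. Each $\dn z$ is closed and nowhere dense in the Polish space $Z$. By Baire's theorem, $Z\ne \dn D$ for every countable $D$. Hence some admissible relation induces exactly the given order and is not representable. On the positive cones of $\ell_\infty$ and $L_\infty[0,1]$, by contrast, \ref{it:b} holds.
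\end{example}

\begin{example}\label{ex:overtaking}
Give $Z=[0,\infty)^{\N}$ the overtaking order: $y\tge z$ if $\sum_{i\le n}y(i)\ge \sum_{i\le n}z(i)$ for all large $n$. A sequence $(z_k)$ in $Z$ is bounded below by $0$, and above by the stream $y(n):=\sum_{k\le n}\sum_{i\le n}z_k(i)$. Hence $Z$ is $\omega$-bounded and Theorem \ref{thm:positive} applies. Here too $Z\neq\dn D$ for every countable $D$, because no $z_k$ dominates the stream $y+1$.
\end{example}

Lastly, we show that the assumptions of Theorem \ref{thm:converse} cannot simply be removed. A \emph{coherent Suslin tree} is an uncountable set $S$ of functions $t:\alpha\to\N$, where $\alpha$ ranges over the countable ordinals, such that:
\begin{itemize}
\item $S$ is closed under restriction to ordinals and under changing finitely many values;
\item any two members of $S$ differ at only finitely many points of their common domain;
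\item ordered by extension, $S$ has no uncountable chains or antichains.
\end{itemize}
Such a tree exists under Jensen's principle $\diamondsuit$, hence in the constructible universe; see \cite{Larson, LT}.

\begin{thm}\label{thm:suslin}
If there is a coherent Suslin tree, then there is a partially ordered set $(Z,\tge)$ of cardinality $\aleph_1$ without the \textup{(B)}-property for which every admissible $\tge$-monotone relation is representable.
\end{thm}

Together with case \ref{case:pid} of Theorem \ref{thm:converse}, this gives at once:

\begin{cor}\label{cor:independence}
If \textup{ZFC} is consistent, then it neither proves nor refutes that \ref{it:a} and \ref{it:b} are equivalent for all preordered sets of cardinality $\aleph_1$.
\end{cor}

The paper is organized around two tools.
\begin{enumerate}[label={\rm (\arabic*)}]
\item Theorem \ref{thm:cones}, in Section \ref{sec:cones}, is a separation theorem for convex cones in arbitrary vector spaces. It gives Theorem \ref{thm:positive}, and it contains the countable domination theorem of \cite{MMT}.
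\item Theorem \ref{thm:domination}, in Section \ref{sec:rankings}, turns condition \ref{it:c} into an inequality for functions of finite sets of outcomes. All three cases of the converse follow from it.
\end{enumerate}
The main results are proved in Section \ref{sec:proofs}.

\section{Finitely closed cones}\label{sec:cones}

All cones are assumed to contain $0$. A convex cone $C$ in a real vector space is \emph{finitely closed} if its intersection with each finite dimensional subspace is closed. A set $A$ is \emph{$C$-bounded} if
$$
A\subseteq (P+C)\cap(P-C)
$$
for some polytope $P$, that is, the convex hull of a nonempty finite set.

Suppose that $C\subseteq \R_0^Z$ is a finitely closed convex cone and $v\in\R_0^Z\setminus C$. If $\supp(v)\subseteq Y\subseteq Z$, a \emph{separator on $Y$} is a function $u:Y\to\R$ such that
$$
\langle v,u\rangle=-1
\quad\text{and}\quad
\langle x,u\rangle\ge 0\ \text{ for all } x\in C\cap \R_0^Y.
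$$
The restriction of a separator to a smaller set containing $\supp(v)$ is again a separator. The next two facts are standard; for the first, cf.\ \cite{Kannai, Klee, Leo, MMT}.

\begin{lem}\label{lem:separators}
Let $C$ and $v$ be as above.
\begin{enumerate}[label={\rm (\alph*)}]
\item\label{sep:countable} There is a separator on every countable set $Y\supseteq\supp(v)$.
\item\label{sep:compact} Let $m:Z\to[0,\infty)$. If every finite $F\supseteq\supp(v)$ carries a separator $u$ with $|u|\le m$ on $F$, then there is a separator on $Z$.
\end{enumerate}
\end{lem}
\begin{proof}
\ref{sep:countable} Write $Y=\{y_1,y_2,\ldots\}$ and $Q_0:=\{v\}$. Recursively, choose $\varepsilon_n>0$ such that
$$
Q_n:=Q_{n-1}+[-\varepsilon_n,\varepsilon_n]\,e_{y_n}
$$
is disjoint from $C$. This is possible because the compact set $Q_{n-1}$ is disjoint from the closed set $C\cap\R_0^F$, where $F:=\supp(v)\cup\{y_1,\ldots,y_n\}$. The set $Q:=\bigcup_nQ_n$ is convex and disjoint from $C$, and $v$ is an algebraically interior point of $Q$ in $\R_0^Y$. By the Hahn--Banach theorem, some nonzero linear functional on $\R_0^Y$ is nonpositive on $Q$ and nonnegative on the cone $C\cap\R_0^Y$. It is negative at the interior point $v$, and we rescale it.

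\ref{sep:compact} For each such $F$, the functions in $\prod_z[-m(z),m(z)]$ whose restriction to $F$ is a separator form a nonempty closed set. These sets decrease as $F$ grows. By Tychonoff's theorem they have a common point.
\end{proof}

The difficulty is to find the bound $m$. We look for one which is constant on each piece of a countable partition of $Z$. There are uncountably many candidates, but a candidate which fails does so because of finitely many of its values. As in the usual proof that well-foundedness is absolute, all possible failures can therefore be witnessed inside one countable set.

\begin{thm}\label{thm:cones}
Let $C$ be a finitely closed convex cone in a real vector space $X$. Suppose that $X$ is spanned by $\bigcup_{n\in\N}A_n$, where every countable subset of each $A_n$ is $C$-bounded. Then, for every $v\in X\setminus C$, some linear functional on $X$ is nonnegative on $C$ and negative at $v$.
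\end{thm}
\begin{proof}
Choose a Hamel basis $Z\subseteq\bigcup_nA_n$ and identify $X$ with $\R_0^Z$. For $z\in Z$, let $\rho(z)$ be the least $n$ with $e_z\in A_n$.

Call a finite sequence $s=(s(0),\ldots,s(k-1))$ of natural numbers \emph{bad} if there is a finite set $F\supseteq \supp(v)$ such that $\rho<k$ on $F$ and no separator $u$ on $F$ satisfies
$$
|u(z)|\le s(\rho(z))\quad\text{for all }z\in F.
$$
For each bad $s$, fix such a set $F_s$. There are countably many finite sequences, so
$$
D:=\supp(v)\cup\bigcup\nolimits_{s\text{ bad}}F_s
$$
is countable. For each $n$, the hypothesis gives a polytope $P_n$ with
$$
\{e_z: z\in D,\ \rho(z)=n\}\subseteq (P_n+C)\cap(P_n-C).
$$
Let $Y\supseteq D$ be a countable set with $P_n\subseteq\R_0^Y$ for all $n$. By Lemma \ref{lem:separators}\ref{sep:countable}, there is a separator $u$ on $Y$.

If $z\in D$ and $\rho(z)=n$, there are $x,x'\in P_n$ such that $e_z-x$ and $x'-e_z$ belong to $C\cap\R_0^Y$. Hence $\langle x,u\rangle\le u(z)\le\langle x',u\rangle$. Choosing an integer $g(n)\ge\max_{x\in P_n}|\langle x,u\rangle|$ for each $n$, we get
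$$
|u(z)|\le g(\rho(z))\quad\text{for all }z\in D.
$$
It follows that no initial segment $s$ of $g$ is bad, since the restriction of $u$ to $F_s$ would contradict the choice of $F_s$.

Now let $F\supseteq\supp(v)$ be any finite subset of $Z$, and take $k>\max_F\rho$. Since $(g(0),\ldots,g(k-1))$ is not bad, $F$ carries a separator bounded in absolute value by $g\circ\rho$. Lemma \ref{lem:separators}\ref{sep:compact} completes the proof.
\end{proof}

\begin{rmk}\label{rmk:mmt}
Let $C$ be a finitely closed convex cone in $X$, and write $x\le y$ if $y-x\in C$. Suppose that $C$ is a countable union of sets whose countable subsets each have an upper bound. Then Theorem \ref{thm:cones} applies in the subspace $C-C$. Functionals on a subspace extend to $X$, and vectors outside the subspace are separated by functionals which vanish on it. So the conclusion of the theorem holds in $X$.

For the cone of a mixture continuous preorder satisfying independence on a mixture space, this conclusion amounts to a multi-representation by affine functions \cite[Proposition 4.1]{MMT}. Countable domination is the special case in which the sets covering $C$ are order intervals $[0,d]$. It is strictly stronger. Indeed, let $Z$ be as in Example \ref{ex:overtaking}, and let $C$ consist of the vectors on which all increasing utilities are nonnegative. The sets $\{x\in C:\sum_z|x(z)|\le n\}$ satisfy our hypothesis. However, any countably many vectors of $C$ are supported in a countable set $D\ni 0$. The indicator function of $Z\setminus\dn D$ is increasing and vanishes on them, while it is positive on $e_z-e_0\in C$ for $z\notin\dn D$.
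\end{rmk}

The passage from preferences to cones is well known \cite{DMO, Leo, MMT}. We include the short proof.

\begin{lem}\label{lem:cone}
If $\succsim$ is admissible, then
$$
C:=\{\lambda(p-q):\lambda\ge0,\ p\succsim q\}
$$
is a finitely closed convex cone, and $p\succsim q$ if and only if $p-q\in C$. If every $v\in\R_0^Z\setminus C$ has a separator on $Z$, then $\succsim$ is representable.
\end{lem}
\begin{proof}
If $p\succsim q$ and $p'\succsim q'$, then
$$
\alpha p+(1-\alpha)p'\succsim\alpha q+(1-\alpha)p'\succsim\alpha q+(1-\alpha)q'
$$
for $\alpha\in(0,1)$, so $C$ is convex. Suppose that $p-q=\lambda(p'-q')$ with $\lambda>0$ and $p'\succsim q'$. With $\alpha:=1/(1+\lambda)$,
$$
\alpha p+(1-\alpha)q'=\alpha q+(1-\alpha)p'\succsim\alpha q+(1-\alpha)q',
$$
whence $p\succsim q$. The case $\lambda=0$ is reflexivity.

Let $F\subseteq Z$ be finite and nonempty. Take $x$ in the closure and $y$ in the relative interior of $C\cap\R_0^F$. Let $r$ be the uniform lottery on $F$, and take $\varepsilon>0$ with $r+\varepsilon x,\ r+\varepsilon y\in\Delta$. For $\alpha\in(0,1]$ we have $(1-\alpha)x+\alpha y\in C$, that is,
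$$
(1-\alpha)(r+\varepsilon x)+\alpha(r+\varepsilon y)\succsim r.
$$
Letting $\alpha\to0$ gives $r+\varepsilon x\succsim r$, so $x\in C$. For the last assertion, let $U$ be the set of utilities which are nonnegative on $C$.
\end{proof}

Continuity was used here only along segments. Consequently, the results of Section \ref{sec:main} remain true if $w$-sequential continuity is replaced by mixture continuity in Definition \ref{def:admissible}.

\section{Rankings of outcomes}\label{sec:rankings}

Throughout this section, $(Z,\tge)$ is a nonempty preordered set. We begin with a sufficient condition for the (B)-property. It can also be deduced from Pouzet's description of directed sets without infinite antichains, see \cite{Fraisse}, but a direct argument is short.

\begin{lem}\label{lem:antichains}
If $Z$ has no infinite set of pairwise incomparable elements, then it has the \textup{(B)}-property.
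\end{lem}
\begin{proof}
By symmetry, it is enough to cover $Z$ by countably many sets which are $\omega$-bounded above. Call a subset \emph{small} if it has such a cover.

Well-order $Z$, and let $W$ be the set of those $y$ which are not dominated by any earlier element. The first element dominating a given $z$ belongs to $W$, so $Z=\dn W$. If $y'\tge y$ are distinct members of $W$, then $y'$ comes later than $y$. Thus $W$ is a well-founded partial order without infinite antichains. By \cite[Theorem 2.1]{Higman}, it has no infinite strictly decreasing sequence of downward closed subsets.

Suppose that $W$ is not small, and let $L$ be a minimal downward closed subset of $W$ which is not small. Then $L$ contains a countable set $A$ which is not bounded above. In particular, no element of $L$ dominates all of $A$, so
$$
L=\bigcup\nolimits_{a\in A}(L\setminus\up a).
$$
Each $L\setminus\up a$ is downward closed in $W$ and omits $a$, so it is small. Hence $L$ is small, a contradiction. Finally, if $A$ is $\omega$-bounded above, so is $\dn A$. Therefore $Z=\dn W$ is small.
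\end{proof}

We turn to necessary conditions. A function $H$ from the finite subsets of $Z$ to $[0,\infty)$ is \emph{locally bounded} if, for each finite $E\subseteq Z$, it is bounded on the finite subsets of $\dn E$.

\begin{lem}\label{lem:domination}
Suppose that every admissible relation whose ranking of outcomes is $\tge$ is representable. Then, for each locally bounded $H$, there is an increasing $f:Z\to[0,\infty)$ such that
$$
H(F)\le\sum\nolimits_{z\in F}f(z)
$$
for all nonempty finite $F\subseteq Z$.
\end{lem}
\begin{proof}
If $Z$ is bounded above, then $H$ is bounded and a constant $f$ works. So assume it is not. In particular, $Z$ has infinitely many equivalence classes.

\begin{claim}\label{claim:triple}
There are $a,b,c\in Z$ such that $a,c\notin\dn b$ and, whenever $c\notin\dn y$, at least one of $a,b$ lies outside $\dn\{y,c\}$.
\end{claim}
\begin{proof}
Suppose that some $c$ is neither maximal nor a least element. Take $a$ strictly above $c$, and take $b$ with $c\notin\dn b$. Then $a\notin\dn b$, and $c\notin\dn y$ implies $a\notin\dn\{y,c\}$.

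Otherwise every element is maximal or least, so there are three pairwise incomparable maximal elements $a,b,c$. No $y$ dominates both $a$ and $b$, and the claim follows.
\end{proof}

Put $v:=e_a+e_b-2e_c$ and $B_0:=\dn\{a,b,c\}$. Let $\mathscr F$ be the family of nonempty finite subsets of $Z\setminus B_0$. For $F\in\mathscr F$, define
\begin{align*}
h(F)&:=3|F|+\sup\{H(F\cup G): G\subseteq B_0\text{ finite}\},\\
x_F&:=\sum\nolimits_{z\in F}(e_z-e_b)+h(F)\,v.
\end{align*}
The supremum is finite, and it remains bounded as $F$ ranges over the members of $\mathscr F$ contained in a set which is bounded above.

For each countable $D\supseteq\{a,b,c\}$, let $U_D$ be the set of increasing functions $u:D\to\R$ such that $\langle x_F,u\rangle\ge0$ for all $F\in\mathscr F$ contained in $D$. Declare that $p\succsim q$ if there is such a set $D$, containing the supports of $p$ and $q$, with
\begin{equation}\label{eq:local}
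\E_p[u]\ge\E_q[u]\quad\text{for all }u\in U_D.
\end{equation}

\begin{claim}\label{claim:admissible}
The relation $\succsim$ is admissible, and its ranking of outcomes is $\tge$.
\end{claim}
\begin{proof}
If $D\subseteq D'$, members of $U_{D'}$ restrict to members of $U_D$. So \eqref{eq:local} persists when $D$ is enlarged, and any countably many comparisons can be witnessed by a single $D$. Reflexivity, transitivity, independence, and $w$-sequential continuity follow. Clearly $\succsim$ is $\tge$-monotone.

Conversely, suppose that $z\notin\dn y$. Let $u$ equal $0$ on $\dn y$, $1$ on $\dn c\setminus\dn y$, and $3$ elsewhere. This function is increasing. If $c\in\dn y$, then $\langle v,u\rangle=u(a)+u(b)$. If $c\notin\dn y$, then $u(c)=1$ and one of $u(a),u(b)$ equals $3$ by Claim \ref{claim:triple}, so $\langle v,u\rangle\ge1$. In both cases $\langle v,u\rangle\ge u(b)/3\ge0$. Hence, for all $F\in\mathscr F$,
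$$
\langle x_F,u\rangle\ge-|F|\,u(b)+3|F|\,\langle v,u\rangle\ge0.
$$
Thus $u$ restricts to a member of every $U_D$. Since $u(y)=0<u(z)$, the relation $e_y\succsim e_z$ fails.
\end{proof}

\begin{claim}\label{claim:notpreferred}
The relation $\frac12e_a+\frac12e_b\succsim e_c$ fails.
\end{claim}
\begin{proof}
Let $D=\{d_1,d_2,\ldots\}$ contain $a,b,c$, and put $B_n:=B_0\cup\dn\{d_1,\ldots,d_n\}$. Choose $3\le M_1\le M_2\le\cdots$ such that
$$
h(F)-3|F|\le M_n-3\quad\text{for all }F\in\mathscr F\text{ with }F\subseteq B_n.
$$
Define $u$ on $\bigcup_nB_n\supseteq D$ to be $0$ on $\dn b$, $1$ on $B_0\setminus\dn b$, and $M_n$ on $B_n\setminus B_{n-1}$ for $n\ge1$. Then $u$ is increasing, $u(b)=0$, and $\langle v,u\rangle=-1$.

Let $F\in\mathscr F$ be contained in $D$, and let $n\ge1$ be least with $F\subseteq B_n$. One point of $F$ has utility $M_n$, and all the others have utility at least $3$. Therefore
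$$
\langle x_F,u\rangle\ge M_n+3(|F|-1)-h(F)\ge0.
$$
So $u$ restricts to a member of $U_D$ which is negative at $v$. As $D$ was arbitrary, the claim follows.
\end{proof}

By Claim \ref{claim:admissible} and the hypothesis, $\succsim$ is represented by a set $U$. By Claim \ref{claim:notpreferred}, some $u\in U$ is negative at $v$. After a positive affine transformation, $u(b)=0$ and $\langle v,u\rangle=-1$. The function $u$ is increasing, because $\succsim$ is $\tge$-monotone.

The coordinates of $x_F$ add up to $0$, so $x_F$ is a positive multiple of some $p-q$ with $p,q\in\Delta$, and $p\succsim q$ by construction. Hence $\langle x_F,u\rangle\ge0$, that is,
$$
\sum\nolimits_{z\in F}u(z)\ge h(F)\quad\text{for all }F\in\mathscr F.
$$
Put $f:=\max\{u,0\}+\sup\{H(G):G\subseteq B_0\text{ finite}\}$. The required inequality is clear for nonempty $F\subseteq B_0$. For any other nonempty finite $F$, it follows from $H(F)\le h(F\setminus B_0)$.
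\end{proof}

Countably many functions $H$ can be handled at once, at the cost of additive constants.

\begin{thm}\label{thm:domination}
Suppose that every admissible relation whose ranking of outcomes is $\tge$ is representable. Let $H_1,H_2,\ldots$ be locally bounded. Then there are an increasing $f:Z\to[0,\infty)$ and constants $K_m\ge0$ such that
\begin{equation}\label{eq:domination}
H_m(F)\le K_m+\sum\nolimits_{z\in F}f(z)
\end{equation}
for all $m\ge1$ and all finite $F\subseteq Z$.
\end{thm}
\begin{proof}
If $Z$ is $\omega$-bounded above, then each $H_m$ is bounded along every sequence of finite sets, hence bounded, and we take $f=0$.

Otherwise, let $\{y_1,y_2,\ldots\}$ be a set which is not bounded above, and put $T_m:=\{y_1,\ldots,y_m\}$. Define
$$
H(F):=\sup\{H_m(G): m\ge1,\ T_m\subseteq F,\ G\subseteq F\},
$$
with $\sup\emptyset:=0$. A set which is bounded above contains $T_m$ for only finitely many $m$, so $H$ is locally bounded. Let $f$ be given by Lemma \ref{lem:domination}. Then
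$$
H_m(F)\le H(F\cup T_m)\le\sum\nolimits_{z\in T_m}f(z)+\sum\nolimits_{z\in F}f(z),
$$
which is \eqref{eq:domination}.
\end{proof}

\begin{example}\label{ex:two}
If $\tge$ is equality, then $H(F):=|F|^2$ is locally bounded. An inequality \eqref{eq:domination} for it makes every set $\{f\le M\}$ finite, so $Z$ is countable. This recovers \cite[Theorem 2.4]{Leo}. We have borrowed the use of $|F|^2$ from the example given there.

For the Pareto order on $[0,\infty)^{\N}$, take $H_m(F):=\max\{z(m):z\in F\}$, with $H_m(\emptyset):=0$. Then \eqref{eq:domination} would give $z(m)\le K_m+f(z)$ for all $z$ and $m\ge1$. This is false for a stream with $z(m)=K_m+m$.
\end{example}

Call a set $A\subseteq Z$ \emph{escaping} if $A\cap\dn z$ is finite for every $z\in Z$.

\begin{cor}\label{cor:escaping}
Under the hypothesis of Theorem \ref{thm:domination}, let $A_1,A_2,\ldots\subseteq Z$.
\begin{enumerate}[label={\rm (\alph*)}]
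\item\label{esc:unbounded} If each $A_m$ is countable and not bounded above, then some increasing $f:Z\to[0,\infty)$ is unbounded on every $A_m$.
\item\label{esc:proper} If each $A_m$ is escaping, then there is an increasing $f:Z\to[0,\infty)$ such that $\{z\in A_m:f(z)\le M\}$ is finite for all $m$ and $M$. In particular, escaping sets are countable.
\end{enumerate}
\end{cor}
\begin{proof}
\ref{esc:unbounded} Enumerate the infinite set $A_m$ without repetitions. Let $H_m(F):=k^2$, where $k\ge0$ is the largest integer such that $F$ contains the first $k$ points of $A_m$. A set which is bounded above omits some point of $A_m$, so $H_m$ is locally bounded. If the function $f$ in \eqref{eq:domination} satisfied $f\le M$ on $A_m$, we would get $k^2\le K_m+kM$ for all $k$, which is impossible.

\ref{esc:proper} The functions $H_m(F):=|F\cap A_m|^2$ are locally bounded. If the function $f$ in \eqref{eq:domination} is at most $M$ at $k$ points of $A_m$, then $k^2\le K_m+kM$. This bounds $k$.
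\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
The \textsc{If} part is immediate from \eqref{eq:emu}. For the \textsc{Only If} part, let $C$ be the cone of Lemma \ref{lem:cone}, and write $Z=\bigcup_nZ_n$ with each $Z_n$ $\omega$-bounded.

Let $A\subseteq Z_n$ be countable. Choose a nonempty finite $E$ with $A\subseteq\dn E\cap\up E$, and let $P$ be the convex hull of $\{e_y:y\in E\}$. For $z\in A$ there are $y,y'\in E$ with $y'\tge z\tge y$. By monotonicity, $e_z-e_y$ and $e_{y'}-e_z$ belong to $C$, so $e_z\in(P+C)\cap(P-C)$. Thus Theorem \ref{thm:cones} applies to the sets $\{e_z:z\in Z_n\}$, which together span $\R_0^Z$. By Lemma \ref{lem:cone}, $\succsim$ is represented by some set $U$, and monotonicity makes each $u\in U$ increasing.

Uniqueness follows as in \cite{DMO, Leo}. If $U$ represents $\succsim$, then $C$ is the set of vectors on which all members of $U$ and all constant functions are nonnegative. By the bipolar theorem, $\langle\,U\,\rangle$ is the dual cone of $C$, which does not depend on $U$.
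\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complete}]
Let $\tge$ be the ranking of outcomes induced by $\succsim$. By Lemma \ref{lem:antichains}, each of the countably many given subsets has the (B)-property for the restriction of $\tge$. Hence so does $Z$, and Theorem \ref{thm:positive} applies.
\end{proof}

We continue with the application announced in the Introduction. Its hypothesis is the Negative Certainty Independence axiom used in \cite{CDO}, and the reduction to a subrelation is the one made there.

\begin{cor}\label{cor:cautious}
Let $Z$ be any nonempty set, and let $\succsim$ be a complete $w$-sequentially continuous preorder on $\Delta$. Suppose that $p\succsim e_z$ implies $\alpha p+(1-\alpha)r\succsim\alpha e_z+(1-\alpha)r$ for all $r\in\Delta$ and $\alpha\in(0,1)$. Then there is a nonempty $U\subseteq\R^Z$ such that, for all $p\in\Delta$ and $z\in Z$,
$$
p\succsim e_z\quad\Longleftrightarrow\quad\forall u\in U,\ \ \E_p[u]\ge u(z).
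$$
\end{cor}
\begin{proof}
Write $p\succsim'q$ if $\alpha p+(1-\alpha)r\succsim\alpha q+(1-\alpha)r$ for all $r\in\Delta$ and $\alpha\in(0,1]$. This is a $w$-sequentially continuous preorder which is preserved by mixing with a third lottery. For such preorders the reverse implication in the independence axiom is automatic; see \cite[Lemma 1]{DMO} and \cite[Appendix A]{MMT}. So $\succsim'$ is admissible. By hypothesis, $p\succsim e_z$ if and only if $p\succsim'e_z$. In particular, $\succsim'$ ranks the outcomes completely, and Corollary \ref{cor:complete} applies to it.
\end{proof}

In case \ref{case:pid} of the next proof, the dichotomy is applied to the ideal of escaping sets. Ideals of this kind are used in the classification of directed sets \cite{RT, Tod85}, and a similar use of the dichotomy appears in work on von Neumann's problem about measure algebras \cite{BJP}. What is specific to our setting is that representability itself forces the ideal to be a P-ideal, with no bound on $|Z|$.

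\begin{proof}[Proof of Theorem \ref{thm:converse}]
The implication \ref{it:a} $\Rightarrow$ \ref{it:b} is Theorem \ref{thm:positive}, and \ref{it:b} $\Rightarrow$ \ref{it:c} is trivial. Each of the two additional conditions in the statement implies \ref{it:a}: cover $Z$ by the sets $\up d\cap\dn d'$ with $d,d'\in D$, or by its intersections with the balls of integer radius.

Assume \ref{it:c} from now on. It also holds for the reverse of $\tge$, since we may reverse preferences and change the signs of utilities. Hence, in cases \ref{case:polish} and \ref{case:pid}, it is enough to deal with upper bounds.

\medskip
\textsc{Case} \ref{case:polish}. Let $\pi:P\to Z$ be a continuous surjection from a Polish space, and suppose that $Z\ne\dn D$ for every countable $D$. Let $O$ be the union of all open subsets of $P$ whose image lies in $\dn D$ for some countable $D$. By the Lindel\"of property, $\pi(O)\subseteq\dn D_0$ for a countable $D_0$. Hence $G:=P\setminus O$ is closed and nonempty.

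For each $z$, the closed set $G\cap\pi^{-1}(\dn z)$ is nowhere dense in $G$. Indeed, if $O'$ is open and $\pi(O'\cap G)\subseteq\dn z$, then $\pi(O')\subseteq\dn(D_0\cup\{z\})$, so that $O'\cap G=\emptyset$. Consequently, $G\cap\pi^{-1}(\dn E)$ is nowhere dense in $G$ for every finite $E$.

Let $(O_m)_{m\ge1}$ be a base of nonempty open subsets of $G$. For each $m$, list the members of the base contained in $O_m$ as $O_{m,1},O_{m,2},\ldots$, allowing repetitions. Put $H_m(F):=k^2$, where $k\ge0$ is the largest integer such that $\pi^{-1}(F)$ meets each of $O_{m,1},\ldots,O_{m,k}$. For every finite $E$, some $O_{m,i}$ is disjoint from $\pi^{-1}(\dn E)$. So $H_m$ is well defined and locally bounded.

Take $f$ and $K_m$ from Theorem \ref{thm:domination}. By Baire's theorem, there are $M\in\N$ and $m$ such that $\{\xi\in G:f(\pi(\xi))\le M\}$ is dense in $O_m$. Given $k$, pick a point of this set in each of $O_{m,1},\ldots,O_{m,k}$, and let $F$ consist of their images under $\pi$. Then
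$$
k^2\le H_m(F)\le K_m+kM,
$$
which is false for large $k$. Therefore $Z=\dn D$ for some countable $D$. By symmetry, we can enlarge $D$ so that also $Z=\up D$.

\medskip
\textsc{Case} \ref{case:banach}. Suppose that a countable set $A\subseteq Z$, contained in the unit ball, has no upper bound. Since $Z$ is a lattice, none of the sets $2^{-m}A$ is bounded above. By Corollary \ref{cor:escaping}\ref{esc:unbounded}, there are an increasing real function $f$ and points $z_m\in2^{-m}A$ with $f(z_m)>m$. The series $z:=\sum_mz_m$ converges, and $z\tge z_m$ for all $m$. Thus $f(z)>m$ for all $m$, a contradiction. Hence every norm-bounded sequence in $Z$ has an upper bound.

\medskip
\textsc{Case} \ref{case:pid}. Let $\mathscr I$ be the family of escaping sets. It is an ideal containing the finite sets, and its members are countable by Corollary \ref{cor:escaping}\ref{esc:proper}.

To see that $\mathscr I$ is a P-ideal, let $A_1,A_2,\ldots\in\mathscr I$, take $f$ from Corollary \ref{cor:escaping}\ref{esc:proper}, and put
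$$
A:=\bigcup\nolimits_{m\ge1}\{z\in A_m:f(z)>m\}.
$$
Each $A_m\setminus A$ is finite. Since $f$ is increasing, for every $y\in Z$ we have
$$
A\cap\dn y\subseteq\bigcup\nolimits_{m<f(y)}(A_m\cap\dn y),
$$
and the right-hand side is finite. So $A\in\mathscr I$.

A set whose countable subsets are all escaping is itself escaping, hence countable. This excludes the first alternative of the dichotomy. Thus $Z=\bigcup_nZ_n$, where no $Z_n$ contains an infinite escaping set.

Suppose that some $Z_n$ has a countable subset which is not bounded above. By Corollary \ref{cor:escaping}\ref{esc:unbounded}, there are an increasing $f$ and distinct points $z_k\in Z_n$ with $f(z_k)\to\infty$. These points form an infinite escaping set, because $f\le f(y)$ on $\dn y$. This contradiction shows that each $Z_n$ is $\omega$-bounded above. By symmetry, \ref{it:a} holds.
\end{proof}

For the last proof we need two elementary facts about a coherent Suslin tree $S$. First, every $t\in S$ has an extension in $S$ to every larger countable ordinal. Indeed, the levels of $S$ are countable, being antichains, so all of them are nonempty, and any higher node becomes an extension of $t$ after finitely many changes.

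Second, call $\mathscr D\subseteq S$ \emph{dense open} if it is closed under extension and every node has an extension in $\mathscr D$. A maximal antichain of $\mathscr D$ is countable and is maximal in $S$, so $\mathscr D$ contains all nodes of sufficiently high level. The same is then true of any countable intersection of dense open sets.

\begin{proof}[Proof of Theorem \ref{thm:suslin}]
For $t\in S$ and $n\in\N$, put
$$
A_{t,n}:=\{\xi\in\dom t:t(\xi)\le n\}.
$$
Let $Z$ be the family of all these sets, ordered by inclusion. It has least element $\emptyset$, its members are countable, and their union is $\omega_1$. As $|S|=\aleph_1$, it follows that $|Z|=\aleph_1$.

For $t\in S$, let $Z^t:=\{A\in Z:A\subseteq\dom t\}$. This set is countable, since each of its members has the form $A_{t',n}$ with $\dom t'\subseteq\dom t$. By coherence, $t$ is bounded on $A\cap\dom t$ for every $A\in Z$. For $A\in Z^t$, write $t[A]$ for the maximum of $t$ on $A$, with $t[\emptyset]:=0$.

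\begin{claim}
$Z$ does not have the (B)-property.
\end{claim}
\begin{proof}
Otherwise, some $\omega$-bounded subfamily of $Z$ has an uncountable union $X\subseteq\omega_1$. Each countable subset of $X$ is then covered by finitely many members of $Z$. So every $t\in S$ is bounded on $X\cap\dom t$.

On the other hand, for each $k$, the nodes which take a value greater than $k$ somewhere on $X$ form a dense open set: extend a given node past a new point of $X$, and change its value there. A node in all these sets is unbounded on $X$, a contradiction.
\end{proof}

Now let $\succsim$ be admissible and monotone, let $C$ be its cone, and fix $v\notin C$. By Lemma \ref{lem:cone}, it remains to find a separator on $Z$.

Say that $t\in S$ \emph{refutes} a finite sequence $s=(s(0),\ldots,s(k-1))$ of natural numbers if there is a finite set $F$ with $\supp(v)\subseteq F\subseteq Z^t$ such that $t[A]<k$ for all $A\in F$, and no separator $u$ on $F$ satisfies
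$$
|u(A)|\le s(t[A])\quad\text{for all }A\in F.
$$
If $t$ refutes $s$, then so does every extension of $t$.

\begin{claim}\label{claim:node}
There are $t\in S$ and $g:\N\to\N$ such that no extension of $t$ refutes an initial segment of $g$.
\end{claim}
\begin{proof}
For each $s$, the nodes which either refute $s$ or have no extension refuting $s$ form a dense open set. Choose $t$ in all these sets, high enough that $\supp(v)\subseteq Z^t$.

By Lemma \ref{lem:separators}\ref{sep:countable}, there is a separator $u$ on $Z^t$, and it is increasing. If $A\in Z^t$ and $t[A]=n$, then $\emptyset\subseteq A\subseteq A_{t,n}$. So, choosing integers
$$
g(n)\ge\max\{|u(\emptyset)|,\ |u(A_{t,n})|\},
$$
we have $|u(A)|\le g(t[A])$ on $Z^t$. Hence $t$ refutes no initial segment of $g$. By the choice of $t$, none of its extensions does.
\end{proof}

Fix these $t$ and $g$. For $A\in Z$, define
$$
\rho(A):=\min\{t'[A]:t'\in S\text{ extends }t,\ A\subseteq\dom t'\}.
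$$
Let $F\supseteq\supp(v)$ be a finite subset of $Z$. For each $A\in F$, choose a node $t_A$ attaining the minimum. Extending these nodes if necessary, we may assume that they have the same domain. Their pointwise minimum $t'$ differs from each of them at finitely many points. So $t'$ belongs to $S$, it extends $t$, and $t'[A]=\rho(A)$ for all $A\in F$.

By Claim \ref{claim:node}, $t'$ refutes no initial segment of $g$. Therefore $F$ carries a separator bounded in absolute value by $g\circ\rho$. Lemma \ref{lem:separators}\ref{sep:compact} now gives a separator on $Z$.
\end{proof}

\section{Concluding Remarks}

Uncountably many outcomes are not by themselves an obstacle to an expected multi-utility representation. An admissible preference can fail to have one only if its ranking of outcomes lacks the (B)-property. In particular, the decision maker must be unable to compare any two members of some infinite set of sure outcomes.

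Corollary \ref{cor:independence} shows that ZFC does not prove the converse for all rankings. The ranking used there is built from a Suslin tree, while Theorem \ref{thm:converse} proves the converse in ZFC for rankings with closed contour sets on Polish spaces. Between these lies a case which we have not settled: does ZFC prove the equivalence of \ref{it:a} and \ref{it:b} for all Borel preorders on Polish spaces?

Lastly, one may ask preferences to respect a dominance relation between lotteries which is not generated by a ranking of outcomes, such as second order stochastic dominance. Theorem \ref{thm:cones} still gives a sufficient condition. The construction in Lemma \ref{lem:domination}, however, uses utilities which need not be concave. On which convex outcome sets is every admissible, monotone, and risk averse preference representable?

\end{document}
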